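# Beyond Monotone Strategies: The Optimal Training Loss of Banded Inverse Factorizations for Multi-Epoch Private Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Banded inverse factorizations let differentially private training use correlated noise without storing it, at a cost set by the bandwidth $p$. The explicit methods DP-$\lambda$CGD, BISR and $\gamma$-BIFR all have monotone strategy matrices, which their sensitivity analysis requires. We determine how far these methods can be improved in terms of the training loss on quadratic objectives. For every Hessian spectrum, bandwidth and number of epochs, we find the optimal loss up to an absolute constant: a lower bound for all banded inverse matrices, Toeplitz or not, is matched by a new factorization. At low bandwidth, it improves on $\gamma$-BIFR by a factor between $p^{1/2}$ and $p^{3/2}$, depending on the spectrum. Monotonicity itself has a polynomial cost. On one $d$-dimensional problem, a dimension-free loss requires bandwidth $\Omega(d/\log d)$ for $\gamma$-BIFR, $\Theta(\sqrt d\log d)$ for the best monotone strategy, and only $\Theta(d^{1/3})$ in general. The construction is analyzed through a sharp sensitivity bound for Toeplitz matrices with arbitrary signs.

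## 1 Introduction

Models trained on personal data can leak that data, and differential privacy (Dwork et al., 2006) is the usual way to limit the leakage. Its standard implementation, DP-SGD (Abadi et al., 2016), perturbs clipped gradients with independent Gaussian noise. Matrix factorization mechanisms (Li et al., 2015; Denisov et al., 2022) correlate this noise over time, so that less of it accumulates in the model.

Correlation requires access to earlier noise. Banded inverse methods, introduced with BISR and BandInvMF by Kalinin et al. (2025), use only the latest $p$ noise vectors. Kalinin et al. (2026a) regenerate these vectors from a pseudorandom state, and study the case $p=2$ as DP-$\lambda$CGD. Kalinin et al. (2026b) unify BISR and DP-$\lambda$CGD in the family $\gamma$-BIFR. They bound its root mean squared error (RMSE) using a two-norm formula for the sensitivity of Toeplitz matrices with nonnegative, nonincreasing coefficients. Other coefficient sequences are usually replaced by a decreasing envelope (Kalinin et al., 2025; Andersson et al., 2026).

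RMSE, however, is an imperfect predictor of training performance (Koloskova et al., 2023; Kalinin et al., 2026a). On quadratic objectives one can study the loss directly. Choquette-Choo et al. (2024) do so in the frequency domain, for a single pass with Toeplitz noise. They show that dense correlations replace the dimension by the trace of the Hessian, up to logarithms, and that a two-term filter gives the geometric mean of the two. Gu et al. (2025) numerically optimize a curvature-dependent objective over banded strategy matrices. These works do not determine what loss is attainable when the correlation matrix has bandwidth $p$.

In this paper, we answer that question for every Hessian. Our construction includes a component that adds the same noise vector for several iterations before canceling it. The resulting gain can exceed that of every monotone strategy by a polynomial factor.

**Contributions.**

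- We characterize the optimal multi-epoch loss of banded inverse factorizations for every spectrum and bandwidth; see Theorem 2.
- We extend the two-norm sensitivity bound to signed, non-monotone strategies, with the best possible dependence on $p$; see Lemma 1.
- We prove stronger lower bounds for $\gamma$-BIFR and for all monotone strategies, and separate both polynomially from the optimum; see Theorem 3 and Section 4.
- We find the exact constant in the tradeoff between per-step noise, accumulated noise and bandwidth; see Theorem 4.

## 2 Background

A mechanism is $(\varepsilon,\delta)$-differentially private if its output laws $\mathbb P,\mathbb P'$ on any two neighboring datasets satisfy $\mathbb P(A)\le e^\varepsilon\mathbb P'(A)+\delta$ for all events $A$. We consider $k$ epochs of $b$ iterations, so $n=kb$, without amplification by subsampling.

The matrix mechanism adds a multiple of $C^{-1}Z$ to the stacked gradients. Here $Z\in\mathbb R^{n\times d}$ is standard Gaussian, and the *strategy* $C\in\mathbb R^{n\times n}$ is invertible and lower triangular. For a fixed privacy level, the multiple is proportional to

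$$\mathrm{sens}_{k,b}(C)=\sup_X\|CX\|_F .$$

The supremum is over matrices with at most $k$ nonzero rows, each of norm at most $1$, whose indices are at least $b$ apart (Denisov et al., 2022; Choquette-Choo et al., 2023).

Let $\mathcal C_p$ be the set of strategies with $(C^{-1})_{ij}=0$ whenever $i-j\ge p$. For a polynomial $q(z)=\sum_{j<p}q_jz^j$ with $q_0\ne0$, let $C_q\in\mathcal C_p$ be the Toeplitz strategy whose inverse has diagonals $q_0,q_1,\dots$. The diagonals $c_0,c_1,\dots$ of $C_q$ are the Taylor coefficients of $1/q$. We call a Toeplitz strategy *monotone* if $c_0\ge\dots\ge c_{n-1}\ge0$.

**Theorem 1** (Lemma 1 of Kalinin et al., 2026b)**.** *Every monotone strategy satisfies*

$$\frac k2\|C\|_{1\to2}^2+\frac k{3b}\|C\|_{1\to1}^2\le\mathrm{sens}_{k,b}(C)^2\le k\|C\|_{1\to2}^2+\frac kb\|C\|_{1\to1}^2,$$

*where $\|C\|_{1\to2}^2=\sum_{j<n}c_j^2$ and $\|C\|_{1\to1}=\sum_{j<n}c_j$.*

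The $\gamma$-BIFR strategy has $q_j=(-1)^j\binom\gamma j$ for $j<p$, with $\gamma\in[0,1]$. It is monotone by Lemma 6 of the same paper, the endpoints $\gamma\in\{0,1\}$ being immediate. Taking $\gamma=1/2$ gives BISR, and taking $p=2$ gives DP-$\lambda$CGD.

To measure utility, consider per-example losses $\frac12\theta^\top H\theta-\langle x,\theta\rangle$, with $\|x\|$ at most the clipping norm. Only the data-dependent part of the gradient is clipped, as in the mean estimation model of Choquette-Choo et al. (2024). Let $\eta$ be the learning rate, and let $h_1,\dots,h_d\in(0,1]$ be the eigenvalues of $\eta H$.

Write $E_\beta$ for the lower triangular matrix with entries $\beta^{i-j}$, so that $E=E_1$ is the prefix-sum matrix. Along the $j$-th eigenvector, the private run differs from the noise-free run by a multiple of $E_{1-h_j}C^{-1}$ applied to a Gaussian vector. This difference has mean zero. Hence the expected increase in loss, averaged over the iterations, is

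$$\mathcal L(C)=\mathrm{sens}_{k,b}(C)^2\,\mathcal N(C),\qquad \mathcal N(C)=\frac1n\sum_{j=1}^dh_j\|E_{1-h_j}C^{-1}\|_F^2,$$

up to a factor independent of $C$. The quadratic model is used only for utility. The privacy guarantees hold for arbitrary losses.

## 3 Banded Inverse Haar (BIH) Factorization

The Hessian enters our results through the weight that it places on each frequency $\omega\in[-\pi,\pi]$. Define

$$W(\omega)=\sum_{j=1}^d\frac{h_j}{(h_j+1/n)^2+\omega^2},\qquad T=\sum_jh_j,\qquad D=\int_0^\pi W,\qquad S=\int_0^\pi\sqrt W .$$

The quantity $D=\Theta(\sum_j\min\{1,nh_j\})$ plays the role of the dimension, and DP-SGD has loss $\Theta(kD)$.

We specify the filter $q$ through its power spectrum. By the Fejér–Riesz theorem, a positive even trigonometric polynomial of degree less than $p$ equals $|q(e^{i\omega})|^2$ for a unique real polynomial $q$ of degree less than $p$ with $q_0>0$ and no zeros in $|z|\le1$. We call $q$ its *spectral factor*.

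A *profile* is a positive nondecreasing function $g$ on $(0,\pi]$ such that $g(\omega)/\omega$ is nonincreasing and

$$\int_0^\pi\frac{d\omega}{g(\max\{\omega,1/p\})}\le1 .$$

**Definition 1** (BIH)**.** Fix $p\ge2$, a profile $g$ and $\tau\ge1/b$. Let

$$K_m(\omega)=\Big|\frac1m\sum_{j=0}^{m-1}e^{ij\omega}\Big|^2,\qquad P=|1-e^{i\omega}|^2K_{\lfloor p/2\rfloor}^2,\qquad Q=\sum_{m=2}^p\mu_m(1-K_m),$$

where $\mu_m=g(\frac1m)-g(\frac1{m+1})$ for $m<p$ and $\mu_p=g(\frac1p)$. The BIH strategy is $C_q$, where $q$ is the spectral factor of $\tau+P/\tau+Q$.

The constant $\tau$ is noise that is never canceled, and $Q$ protects the frequencies above $1/p$. The term $P$ is the power spectrum of a multiple of the Haar filter $(1,\dots,1,-1,\dots,-1)$. It protects the frequencies below $1/p$ while adding little variance to any single step.

**Theorem 2.** *Let $2\le p\le n=kb$. For every spectrum,*

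$$\inf_{C\in\mathcal C_p}\mathcal L(C)=\Theta(k\,\Phi_p),\qquad \Phi_p=S^2+\frac Db+\sqrt{\frac{D\,W(1/p)}{p^3}},$$

*with absolute constants. BIH attains this bound with*

$$g=S/\sqrt W,\qquad\tau=\frac1b+\sqrt{\frac{W(1/p)}{p^3D}}.$$

*With the same $\tau$ and the Hessian-independent profile $g(\omega)=\omega\log(e\pi p)$, it attains the bound with $S^2$ replaced by $S^2\log p$.*

Nothing in Definition 1 makes the strategy monotone, so Theorem 1 is unavailable. We use the following bound instead. Here $\langle F\rangle=\frac1{2\pi}\int_{-\pi}^\pi F$, and polynomials inside integrals are evaluated at $z=e^{i\omega}$.

**Lemma 1** (Sensitivity without monotonicity)**.** *Let $q$ be a real polynomial of degree less than $p$ with no zeros in $|z|\le1$. For every periodic Lipschitz function $F\ge|q|^{-2}$,*

$$\mathrm{sens}_{k,b}(C_q)^2\le k\langle F\rangle+\frac k{2b}\int_{-\pi}^\pi|F'|. \tag{1}$$

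*In particular, for the full Taylor sequence $c$ of $1/q$,*

$$\mathrm{sens}_{k,b}(C_q)^2\le k\|c\|_2^2+(p-1)\frac kb\|c\|_1^2. \tag{2}$$

*For every $p\ge2$, the coefficient $p-1$ is best possible, even when $c\ge0$.*

**Comparison with $\gamma$-BIFR and DP-$\lambda$CGD.** At $p=2$, BIH is an instance of DP-$\lambda$CGD, and Theorem 2 gives the loss $\Theta(k\sqrt{DT}+kD/b)$. For larger $p$, the last term of $\Phi_p$ lies between $\sqrt{DT/p^3}$ and $\sqrt{DT/p}$, up to constants. The next theorem limits how much of this gain is available to monotone strategies.

**Theorem 3.** *Let $2\le p\le n/2$. For every spectrum, every monotone $C\in\mathcal C_p$ satisfies*

$$\mathcal L(C)=\Omega\Big(k\sqrt{DT}\,\min\Big\{1,\frac{\log(2+D/T)}p\Big\}\Big).$$

*For every $\gamma\in[0,1]$, the $\gamma$-BIFR strategy satisfies*

$$\mathcal L(C)=\Omega\Big(k\min\Big\{\sqrt{DT},\frac D{p\log(ep)}\Big\}\Big).$$

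**Corollary 1.** *Suppose that $2\le p\le n/2$, $\;p\log(ep)\le\sqrt{D/T}$ and $k\le\sqrt{n/p}$. The best loss of $\gamma$-BIFR, over all $\gamma$ and all bandwidths up to $p$, is $\Theta(k\sqrt{DT})$. It exceeds the optimum over $\mathcal C_p$ by a factor that is $\Omega(p^{1/2})$ and $O(p^{3/2})$.*

In this regime $\gamma$-BIFR improves on DP-$\lambda$CGD by at most a constant factor, whatever the Hessian. Such a factor can still matter in practice, so this does not conflict with the experiments of Kalinin et al. (2026b).

**Tuning and noise regeneration.** With the Hessian-independent profile, BIH has a single scalar parameter, as $\gamma$-BIFR does. Its coefficients are computed once, from the roots of a polynomial of degree at most $2p-2$. Training then uses the same regeneration procedure as $\gamma$-BIFR, at the same cost, with the noise calibrated by (1).

### 3.1 A Cubic Law with the Exact Constant

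The power $p^3$ in Theorem 2 reflects a tradeoff that can be stated without a Hessian. Let

$$V_{\rm step}=\frac{\mathrm{sens}_{k,b}(C)^2}n\|C^{-1}\|_F^2,\qquad V_{\rm sum}=\frac{\mathrm{sens}_{k,b}(C)^2}n\|\mathbf 1^\top C^{-1}\|_2^2.$$

The first is the average noise variance of one update. The second is the variance of the total noise, divided by $n$. Both equal $k$ for DP-SGD.

**Theorem 4.** *For $2\le p\le n=kb$, every $C\in\mathcal C_p$ satisfies*

$$V_{\rm step}V_{\rm sum}\ge\frac{3k^2}{p^3-p}.$$

*For fixed $k$ and $p$, the infimum of the left side tends to the right side as $b\to\infty$.*

The optimal product is therefore $k^2/2$ at $p=2$, $k^2/20$ at $p=4$, and $k^2/1360$ at $p=16$. It is approached by perturbing the linear ramp $q_j=p-1-2j$.

## 4 Examples

We now evaluate the bounds on three spectra.

**One sharp direction.** The first example separates all the classes above.

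**Corollary 2.** *Let $h_1=1$ and $h_2=\dots=h_d=d^{-2}$, with $n\ge d^2$, $b\ge d$ and $2\le p\le d$. Then the following bounds hold.*

| Strategies | Best value of $\mathcal L/k$ | Bandwidth needed for $\mathcal L=O(k)$ |
|---|---|---|
| DP-SGD | $\Theta(d)$ | not attainable |
| DP-$\lambda$CGD | $\Theta(\sqrt d)$ | not attainable |
| $\gamma$-BIFR | $\Omega(\min\{\sqrt d,\ d/(p\log p)\})$ | $\Omega(d/\log d)$ |
| Monotone, in $\mathcal C_p$ | $\Theta(1+\sqrt d\min\{1,(\log d)/p\})$ | $\Theta(\sqrt d\log d)$ |
| All of $\mathcal C_p$ | $\Theta(1+\sqrt{d/p^3})$ | $\Theta(d^{1/3})$ |

At $p=\lceil d^{1/3}\rceil$, BIH has loss $O(k)$, while $\gamma$-BIFR has loss $\Omega(k\sqrt d)$ for every $\gamma$. This attains the upper end of Corollary 1.

**Power laws.** Intermediate spectra give intermediate exponents.

**Corollary 3.** *Fix $a>1$ and let $h_j=j^{-a}$, with $n\ge d^a$, $b\ge d$ and $2\le p\le d$. The optimal loss over $\mathcal C_p$ is*

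$$\Theta_a\big(k+k\sqrt d\,p^{-1+1/(2a)}\big).$$

Bandwidth of order $d^{a/(2a-1)}$ is thus necessary and sufficient for a dimension-free loss. By Theorem 3, $\gamma$-BIFR again needs $\Omega_a(d/\log d)$.

**Flat spectra.** If all $h_j\le1/n$, then $\mathcal L/T$ is the squared RMSE up to constants, by (5) below. Here $D=\Theta(nT)$ and $W(1/p)=\Theta(p^2T)$, so the last term of $\Phi_p$ is $\Theta(T\sqrt{n/p})$. This attains the lower end of Corollary 1. RMSE therefore describes the spectra on which that term decays most slowly.

## Conclusion and Future Directions

We determined the optimal quadratic training loss at every bandwidth. Reaching it can require leaving both the $\gamma$-BIFR family and the class of monotone strategies, and Lemma 1 supplies the privacy analysis needed to do so.

We have not optimized the constants in Theorem 2 or run training experiments. The corresponding question under amplification by subsampling remains open. A first step would be to decide whether nonnegative strategies, to which Balls-in-Bins accounting applies directly, can attain the cubic law.

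## A Proofs

We begin with Lemma 1. We then establish the required facts about polynomials, and reduce the matrix problem to a problem about power spectra. Theorems 2 and 4 follow from these. The last two subsections treat monotone strategies and the corollaries.

All implicit constants are absolute, except in Corollary 3, and logarithms are natural. We will repeatedly use that on $(0,\pi]$,

$$W\text{ is nonincreasing},\qquad\omega^2W(\omega)\text{ is nondecreasing},\qquad T/13\le W(\omega)\le T/\omega^2. \tag{3}$$

For $0<x\le2$ we have $\int_0^\pi(x^2+\omega^2)^{-1}d\omega=x^{-1}\arctan(\pi/x)\in[\frac1x,\frac\pi{2x}]$. This gives $D=\Theta(\sum_j\min\{1,nh_j\})$ and $T/2\le D\le\pi nT/2$.

### A.1 Bounding the Sensitivity via Total Variation

We use the generalized Hilbert inequality of Montgomery and Vaughan (1974), which underlies the large sieve. If $\Pi\subset\mathbb R$ is finite and its points are at least $b$ apart, then all complex numbers $y_t$ satisfy

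$$\Big|\sum_{s\ne t\in\Pi}\frac{y_s\bar y_t}{s-t}\Big|\le\frac\pi b\sum_{t\in\Pi}|y_t|^2.$$

*Proof of Lemma 1.* Let $x\in\mathbb R^n$ be supported on such a set. The vector $C_qx$ is a truncation of the convolution $c*x$. Parseval's identity and integration by parts give

$$\|C_qx\|_2^2\le\Big\langle F\,\Big|\sum_tx_te^{it\omega}\Big|^2\Big\rangle=\langle F\rangle\|x\|_2^2-\frac1{2\pi i}\int_{-\pi}^\pi F'(\omega)\sum_{s\ne t}\frac{x_sx_te^{i(s-t)\omega}}{s-t}\,d\omega .$$

Taking $y_t=x_te^{it\omega}$ bounds the modulus of the inner sum by $\pi\|x\|_2^2/b$. Summing over the columns of an admissible $X$, for which $\|X\|_F^2\le k$, proves (1).

For (2), take $F=|q|^{-2}$, so that $\langle F\rangle=\|c\|_2^2$ and $0<F\le\|c\|_1^2$. Unless $F$ is constant, the derivative of $|q|^2$ has at most $2(p-1)$ zeros on the circle. The circle then splits into at most $2(p-1)$ arcs on which $F$ is monotone. Hence $\int|F'|\le2(p-1)\|c\|_1^2$.

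For sharpness, let $q=1-\lambda z^{p-1}$ with $0<\lambda<1$, and let $b=m(p-1)$ for a fixed integer $m\ge1$. Then $c\ge0$, $\|c\|_1=(1-\lambda)^{-1}$ and $\|c\|_2^2=(1-\lambda^2)^{-1}$. Two copies of $c$ shifted by $jb$ have inner product $\lambda^{m|j|}/(1-\lambda^2)$. Participating every $b$ steps therefore gives

$$\liminf_{k\to\infty}\frac{\mathrm{sens}_{k,b}(C_q)^2}k\ge\frac{1+\lambda^m}{(1-\lambda^m)(1-\lambda^2)},$$

since truncation at time $n$ removes an amount bounded independently of $k$. As $\lambda\to1$, the right side is asymptotic to $\frac1{m(1-\lambda)^2}=\frac{p-1}b\|c\|_1^2$, while $\|c\|_2^2$ is of lower order. ∎

### A.2 Polynomial Bounds

The next lemma drives the lower bounds in Theorems 2 and 4. It shows that a filter which nearly vanishes at $z=1$ must either be steep there or have large sensitivity. The proof uses the classical Takenaka–Malmquist basis.

**Lemma 2.** *Let $p\ge2$, and let $q$ be a complex polynomial of degree less than $p$ with no zeros in $|z|\le1$. Then*

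$$\langle|q|^{-2}\rangle\cdot|q(1)|\cdot\Big|\sum_{j=0}^{p-1}(p-1-2j)q_j\Big|\ge1 .$$

*Proof.* Write $q=q_0\prod_{l=1}^{p-1}(1-\xi_lz)$ with $|\xi_l|<1$, allowing $\xi_l=0$. Set

$$\phi_l(z)=\frac{\sqrt{1-|\xi_l|^2}}{1-\xi_lz}\prod_{r<l}\frac{z-\bar\xi_r}{1-\xi_rz}.$$

On the circle, each factor of the product has modulus $1$, so $\langle|\phi_l|^2\rangle=1$. Also $\overline{(1-\xi_lz)^{-1}}=z/(z-\bar\xi_l)$ there. For $l'>l$, the function $\phi_{l'}\bar\phi_l$ thus agrees on the circle with a function that is analytic on the closed disc and vanishes at $0$. Its mean is therefore zero.

The $\phi_l$ are consequently an orthonormal basis of the $(p-1)$-dimensional space $\{A/q:\deg A\le p-2\}$, which contains $1/q$. Expanding $1/q$ in this basis and applying Cauchy–Schwarz gives

$$|q(1)|^{-2}\le\langle|q|^{-2}\rangle\sum_l|\phi_l(1)|^2 .$$

Moreover,

$$\sum_l|\phi_l(1)|^2=\operatorname{Re}\sum_l\frac{1+\xi_l}{1-\xi_l}=\operatorname{Re}\frac{(p-1)q(1)-2q'(1)}{q(1)} .$$

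The numerator is $\sum_j(p-1-2j)q_j$, so multiplying by $|q(1)|^2$ proves the claim. ∎

**Lemma 3.** *The functions $P$ and $Q$ of Definition 1 are nonnegative even trigonometric polynomials of degree less than $p$. For $0<\omega\le\pi$:*

1. *$P(\omega)=O(\min\{\omega^2,p^{-4}\omega^{-2}\})$, and $P(\omega)=\Omega(\omega^2)$ if $\omega\le1/p$.*
2. *$Q(\omega)=O(g(\omega))$, and $Q(\omega)=\Omega(g(\omega))$ if $\omega\ge1/p$.*

*Proof.* The kernel $K_m$ has degree $m-1$ and values in $[0,1]$, and $\mu_m\ge0$. This gives the first assertion. We also have

$$K_m(\omega)\le\frac1{m^2\sin^2(\omega/2)}\le\frac{\pi^2}{m^2\omega^2},\qquad1-K_m(\omega)=\frac1{m^2}\sum_{j,l<m}\big(1-\cos((j-l)\omega)\big).$$

Since $\sum_{j,l<m}(j-l)^2=m^2(m^2-1)/6$, the identity gives $1-K_m\le m^2\omega^2/12$. Part 1 follows, using $p/3\le\lfloor p/2\rfloor\le p$ and $2\omega/\pi\le|1-e^{i\omega}|\le\omega$.

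Now let $m\ge2$. For $\omega\le\pi/m$, the bound $1-\cos x\ge2x^2/\pi^2$ on $[-\pi,\pi]$ gives $1-K_m\ge m^2\omega^2/(4\pi^2)$. For $\omega\ge\pi/m$, we have $K_m\le(m\sin\frac\pi{2m})^{-2}\le\frac12$. Therefore

$$1-K_m(\omega)=\Theta(\min\{1,m^2\omega^2\}). \tag{4}$$

Let $m_0=\max\{2,\lceil1/\omega\rceil\}$, so that $\omega/(2\pi)\le1/m_0\le\omega$. Terms with $m\ge m_0$ occur in $Q$ exactly when $\omega\ge1/p$. Their weights sum to $g(1/m_0)=\Theta(g(\omega))$, so by (4) they contribute $\Theta(g(\omega))$.

The remaining terms have $m<1/\omega$. Those with $2^l\le m<2^{l+1}$ have total weight at most $g(2^{-l})\le g(\omega)/(2^l\omega)$, and so contribute $O(2^l\omega\,g(\omega))$. Summing over $2^l<1/\omega$ gives $O(g(\omega))$. ∎

### A.3 Matrix Norm Bounds

Let $J$ be the lower shift matrix. Then $E_\alpha E_\beta^{-1}=I+(\alpha-\beta)E_\alpha J$, and $E_\alpha$ has operator norm at most $n$ for $\alpha\in[0,1]$. Hence, for $\alpha,\beta\in[0,1]$ and every matrix $Y$,

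$$\|E_\alpha Y\|_F\le2\|E_\beta Y\|_F\qquad\text{if }|\alpha-\beta|\le1/n. \tag{5}$$

Put $\alpha_j=(1-h_j)(1-1/n)$, so that $\max\{h_j,1/n\}\le1-\alpha_j\le h_j+1/n$. For $\alpha\in[0,1]$ and $|\omega|\le\pi$,

$$\max\{1-\alpha,|\omega|/\pi\}\le|1-\alpha e^{i\omega}|\le1-\alpha+|\omega|.$$

Together with (5), this yields

$$\mathcal N(C)=\Theta\Big(\frac1n\sum_jh_j\|E_{\alpha_j}C^{-1}\|_F^2\Big),\qquad W(\omega)=\Theta\Big(\sum_j\frac{h_j}{|1-\alpha_je^{i\omega}|^2}\Big). \tag{6}$$

Each column of $E_\alpha C_q^{-1}$ is a shifted truncation of the Taylor sequence of $q(z)/(1-\alpha z)$. Parseval's identity and (6) give

$$\mathcal N(C_q)=O\Big(\int_0^\pi W|q|^2\Big). \tag{7}$$

For the lower bounds, we attach power spectra to an arbitrary, possibly non-Toeplitz, strategy. Let $y_t$ be row $t$ of $C^{-1}$, and define

$$w_m(\omega)=\Big\|\sum_{t=1}^my_te^{it\omega}\Big\|_2^2,\qquad w=\frac1{n^2}\sum_{m=1}^nw_m .$$

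**Lemma 4.** *Let $C\in\mathcal C_p$ and $\Delta=\mathrm{sens}_{k,b}(C)$. Each $w_m$ is a positive even trigonometric polynomial of degree less than $p$, and*

$$\Big\langle\frac n{w_n}\Big\rangle\le\frac{\Delta^2}k,\qquad\Big\langle\frac1w\Big\rangle\le\frac{4\Delta^2}k,\qquad\frac1w\le\frac{8b\Delta^2}k,\qquad\int_0^\pi Ww=O(\mathcal N(C)).$$

*Proof.* The rows $y_t$ are real and linearly independent, and $y_s,y_t$ have disjoint supports when $|s-t|\ge p$. This proves the first assertion.

Each residue class modulo $b$ is an admissible participation pattern. Placing random signs on each class, as in Kalinin et al. (2025), gives $\|C\|_F^2\le b\Delta^2$. Splitting a real vector $v$ with $\|v\|_\infty\le1$ into the $b$ classes gives $\|Cv\|_2\le b\Delta$.

Let $v_m=(e^{-i\omega},\dots,e^{-im\omega},0,\dots,0)^\top$ and $x_m(\omega)=\|Cv_m\|_2^2$. The two preceding bounds imply

$$\langle x_m\rangle\le b\Delta^2,\qquad x_m\le2b^2\Delta^2,$$

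where the second treats real and imaginary parts separately. Since $m=v_m^*C^{-1}Cv_m$, Cauchy–Schwarz gives $w_mx_m\ge m^2$. Thus $n/w_n\le x_n/n$. A second application gives

$$\Big(\sum_mw_m\Big)\Big(\sum_mx_m\Big)\ge\Big(\sum_mm\Big)^2\ge\frac{n^4}4,$$

so $1/w\le4n^{-2}\sum_mx_m$. With $n=kb$, the first three inequalities follow.

For the last inequality, fix $\alpha=\alpha_j$ and let $r_t$ be row $t$ of $E_\alpha C^{-1}$. The coefficient of $z^t$ in $(1-\alpha z)^{-1}\sum_{s\le m}y_sz^s$ is $r_t$ for $t\le m$, and $\alpha^{t-m}r_m$ for $t>m$. Since $1-\alpha\ge1/n$, Parseval's identity gives

$$\Big\langle\frac{w_m}{|1-\alpha z|^2}\Big\rangle\le\sum_{t\le m}\|r_t\|_2^2+n\|r_m\|_2^2 .$$

Summing over $m$ yields $\langle w/|1-\alpha z|^2\rangle\le\frac2n\|E_\alpha C^{-1}\|_F^2$. Multiply by $h_j$, sum over $j$, and apply (6). ∎

For $C=I$ we have $w\ge1/2$. Lemma 4 and (7) therefore give $\mathcal N(I)=\Theta(D)$, so DP-SGD has loss $\Theta(kD)$.

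### A.4 Loss Bounds

*Proof of Theorem 2.* **Upper bound.** Let $q$ be a BIH filter. By Lemma 3, $|q|^{-2}=O(F)$, where

$$F(\omega)=\frac\tau{\tau^2+\omega^2}+\min\Big\{\frac1\tau,\ \frac1{g(\max\{|\omega|,1/p\})}\Big\}.$$

The first summand covers $|\omega|\le1/p$, and the second covers $|\omega|\ge1/p$. The function $F$ is even, Lipschitz and nonincreasing on $[0,\pi]$. It satisfies $\langle F\rangle\le\frac12+\frac1\pi$ and $\int|F'|\le2F(0)\le4/\tau\le4b$. Lemma 1 gives $\mathrm{sens}_{k,b}(C_q)^2=O(k)$.

By (3) and Lemma 3,

$$\int_0^\pi WP=O\Big(\int_0^{1/p}\omega^2W\,d\omega+\frac{W(1/p)}{p^4}\int_{1/p}^\infty\frac{d\omega}{\omega^2}\Big)=O\Big(\frac{W(1/p)}{p^3}\Big).$$

Hence (7) yields

$$\mathcal L(C_q)=O\Big(k\Big[\tau D+\frac{W(1/p)}{\tau p^3}+\int_0^\pi Wg\Big]\Big).$$

For the stated $\tau$, the first two terms sum to at most $D/b+2\sqrt{DW(1/p)/p^3}$.

By (3), $g=S/\sqrt W$ is a profile, and it gives $\int_0^\pi Wg=S^2$. The function $g(\omega)=\omega\log(e\pi p)$ is also a profile. Since $W$ is nonincreasing, $\omega\sqrt{W(\omega)}\le S$, so this choice gives $\int_0^\pi Wg\le S^2\log(e\pi p)$.

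**Lower bound.** The loss is invariant under scaling $C$, so assume $\Delta^2=k$. Take $w$ from Lemma 4 and put $R=\int_0^\pi Ww$. Then

$$\mathcal L(C)=\Omega(kR),\qquad\langle1/w\rangle\le4,\qquad w\ge1/(8b).$$

It follows that $R\ge D/(8b)$. Cauchy–Schwarz, used as in Choquette-Choo et al. (2024), gives $S^2\le R\int_0^\pi1/w\le4\pi R$.

It remains to obtain the bandwidth term. Let $D_p=\int_0^{1/p}W$, and let $\omega_0$ minimize $w$ on $[0,1/p]$. Then $w(\omega_0)\le R/D_p$. Let $q$ be the spectral factor of $w$. Applying Lemma 2 to $q(e^{i\omega_0}z)$ gives

$$1\le4\sqrt{R/D_p}\;|\Gamma|,\qquad\Gamma=\sum_{j=0}^{p-1}(p-1-2j)q_je^{ij\omega_0}. \tag{8}$$

To bound $\Gamma$, extend $\psi_j=p-1-2j$ from $\{0,\dots,p-1\}$ to $\mathbb Z$, letting it return to zero in unit steps on both sides. The extension has fewer than $3p$ nonzero terms, with $|\psi_j|\le p$ and $|\psi_j-\psi_{j-1}|\le2$. Put $\Psi(z)=\sum_j\psi_je^{-ij\omega_0}z^j$. Since $q$ has degree less than $p$, we have $\Gamma=\langle q\overline\Psi\rangle$.

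Parseval's identity gives $\langle|\Psi|^2\rangle=O(p^3)$. The Laurent polynomial $(1-z)\Psi$ has at most $3p$ nonzero coefficients, each of modulus at most $2+p\omega_0\le3$. Since $|\omega|\le\frac\pi2|1-z|$, it follows that $\langle\omega^2|\Psi|^2\rangle=O(p)$. By (3), $1/W(\omega)\le(1+p^2\omega^2)/W(1/p)$. Therefore

$$|\Gamma|^2\le\langle Ww\rangle\,\langle|\Psi|^2/W\rangle=O\Big(\frac{Rp^3}{W(1/p)}\Big).$$

Substituting into (8) gives $D_pW(1/p)/p^3=O(R^2)$.

Finally, monotonicity of $W$ gives $D-D_p\le S\sqrt{W(1/p)}$ and $\sqrt{W(1/p)}\le pS$. Hence $(D-D_p)W(1/p)/p^3\le S^4=O(R^2)$. Adding the two estimates shows that $R=\Omega(\Phi_p)$. ∎

*Proof of Theorem 4.* Let $M=\sum_{j<p}(p-1-2j)^2=(p^3-p)/3$, and let $q$ be the spectral factor of $w_n/n$. Then $V_{\rm step}=\Delta^2\sum_jq_j^2$ and $V_{\rm sum}=\Delta^2q(1)^2$. Lemma 2, Cauchy–Schwarz and Lemma 4 give

$$1\le\langle|q|^{-2}\rangle^2\,q(1)^2\,M\sum_jq_j^2\le\frac M{k^2}V_{\rm step}V_{\rm sum}.$$

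For sharpness, let $\rho(z)=\sum_{j<p}(p-1-2j)z^j$. It satisfies $\rho(1)=0$, $\rho'(1)=-M/2$ and $\langle|\rho|^2\rangle=M$. For $\kappa,t>0$, let $q$ be the spectral factor of

$$f=|\rho|^2+\kappa|1-z|^2+t^2 .$$

As $b\to\infty$, inequality (2) gives $\mathrm{sens}_{k,b}(C_q)^2\le k\langle1/f\rangle+o(1)$. Also $\|C_q^{-1}\|_F^2/n\le\langle f\rangle=M+2\kappa+t^2$, and $\|\mathbf 1^\top C_q^{-1}\|_2^2/n\to q(1)^2=t^2$. Thus

$$\limsup_{b\to\infty}V_{\rm step}V_{\rm sum}\le k^2\big(t\langle1/f\rangle\big)^2(M+2\kappa+t^2).$$

Substitute $\omega=tx$ and let $t\to0$. The bound $f\ge t^2+4\kappa\omega^2/\pi^2$ justifies dominated convergence, so

$$t\langle1/f\rangle\to\frac1{2\pi}\int_{\mathbb R}\frac{dx}{1+(M^2/4+\kappa)x^2}=\frac1{\sqrt{M^2+4\kappa}} .$$

Letting $\kappa\to0$ gives $k^2/M$. ∎

### A.5 Bounds for Monotone Strategies

Let $C\in\mathcal C_p$ be monotone with $2\le p\le n/2$, scaled so that $c_0=1$. Let $u_0,\dots,u_{n-1}$ be the diagonals of $EC^{-1}$. They are the partial sums of the $q_j$, so they equal a constant $\bar u$ from index $p-1$ onward. Put $\Lambda=\|C\|_{1\to1}$ and $U=\sum_{j<p}u_j$.

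Monotonicity makes $(u_j)$ a renewal sequence. The first claim below is the standard supermultiplicativity of such sequences (see Kingman, 1972).

**Lemma 5.** *We have $u_{s+t}\ge u_su_t\ge0$ for $s+t<n$. Moreover, $\bar u\le2/\Lambda$ and $\|C\|_{1\to2}^2\ge\Lambda/(8U)$.*

*Proof.* The inverse of $EC^{-1}$ has diagonals $1,-f_1,-f_2,\dots$, where $f_i=c_{i-1}-c_i\ge0$. Hence $u_t$ is the sum of $f_{i_1}\cdots f_{i_r}$ over all sequences of positive integers with sum $t$. Concatenating a sequence with sum $s$ and one with sum $t$ is injective, which proves the first claim.

The identity $(EC^{-1})C=E$ reads

$$\sum_{j\le t}c_ju_{t-j}=1\qquad(0\le t<n). \tag{9}$$

By monotonicity, $\sum_{j<s}c_j\ge s\Lambda/n$. Taking $t=n-1$ in (9) gives $1\ge\bar u\sum_{j\le n-p}c_j\ge\bar u\Lambda/2$.

Now consider any $s$ with $\sum_{j<s}c_j\le\Lambda/4$. Then $s\le n/4$, so we may take $t=s+p-1$ in (9). This gives

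$$1\le\bar u\sum_{j<s}c_j+Uc_s\le\tfrac12+Uc_s .$$

Each such $c_s$ is therefore at least $1/(2U)$. These coefficients sum to more than $\Lambda/4$, so their squares sum to at least $\Lambda/(8U)$. ∎

*Proof of Theorem 3.* The matrices $E_\beta C^{-1}$ have unit diagonal, so $\mathcal N(C)\ge T$. The operator norm of $C$ is at most $\Lambda$, so $\mathcal N(C)\ge\mathcal N(I)/\Lambda^2=\Omega(D/\Lambda^2)$. Theorem 1, Lemma 5 and $c_0=1$ now give

$$\mathcal L(C)=\Omega\Big(k\max\Big\{1,\frac\Lambda U\Big\}\Big(T+\frac D{\Lambda^2}\Big)\Big). \tag{10}$$

In particular, $\mathcal L(C)=\Omega(k\sqrt{DT}/U)$ by the AM–GM inequality.

**General monotone strategies.** If $\Lambda\le4+(D/T)^{1/4}$, then $T+D/\Lambda^2=\Omega(\sqrt{DT})$, and (10) proves the claim. Otherwise, $\bar u\le2/\Lambda\le\Lambda^{-1/2}$ and $\log\Lambda\ge\frac14\log(2+D/T)$.

For $1\le j<p$, let $m=\lceil(p-1)/j\rceil$. Then $p-1\le mj<2p\le n$. Lemma 5 gives $u_j^m\le u_{mj}=\bar u$, and hence $u_j\le\Lambda^{-j/(4p)}$. Summing over $j$ yields

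$$U\le1+\frac{4p}{\log\Lambda}\le1+\frac{16p}{\log(2+D/T)},$$

which proves the first bound.

**The case of $\gamma$-BIFR.** Here $\bar u$ and $U$ are the coefficients of $z^{p-1}$ in $(1-z)^{\gamma-1}$ and $(1-z)^{\gamma-2}$, respectively:

$$\bar u=\prod_{i=1}^{p-1}\frac{i-\gamma}i,\qquad U=\prod_{i=1}^{p-1}\frac{i+1-\gamma}i .$$

Therefore $(1-\gamma)U=(p-\gamma)\bar u\le2p/\Lambda$ and $\log U\le(1-\gamma)\log(ep)$. Together these give $U\log U\le2p\log(ep)/\Lambda$, and so

$$U\le e+2p\log(ep)/\Lambda .$$

If $\Lambda\ge p\log(ep)$, then $U\le5$ and $\mathcal L(C)=\Omega(k\sqrt{DT})$. Otherwise $U\Lambda\le5p\log(ep)$, and (10) gives $\mathcal L(C)=\Omega(kD/(p\log(ep)))$. ∎

### A.6 Proofs of the Corollaries

We first evaluate $\Phi_2$. Split the integral defining $S$ at $T/D\le2$. Cauchy–Schwarz on the first part and (3) on the second give $S\le\sqrt T(1+\log(\pi D/T))$. Hence

$$S^2=O\big(T(D/T)^{1/4}\big). \tag{11}$$

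With (3), this shows that $\Phi_2=\Theta(\sqrt{DT}+D/b)$. At $p=2$, both $P$ and $Q$ are positive multiples of $|1-z|^2$. The BIH filter is then a multiple of $1-\lambda z$ with $0<\lambda<1$. Thus the best loss of DP-$\lambda$CGD is $\Theta(k\Phi_2)$.

*Proof of Corollary 1.* Since $D=O(nT)$ and $k\le\sqrt{n/p}$, we have $D/b=Dk/n=O(\sqrt{DT/p})$. So DP-$\lambda$CGD attains $O(k\sqrt{DT})$, and Theorem 3 gives a matching lower bound for $\gamma$-BIFR at every bandwidth up to $p$.

Since $p\le\sqrt{D/T}$, inequality (11) gives $S^2=O(\sqrt{DT/p})$. By (3), $\Phi_p$ is therefore $O(\sqrt{DT/p})$ and $\Omega(\sqrt{DT/p^3})$. Theorem 2 completes the proof. ∎

*Proof of Corollary 2.* Here $T=\Theta(1)$, $D=\Theta(d)$ and

$$\frac1{13}\le W(\omega)\le1+\frac{d^{-1}}{d^{-4}+\omega^2}. \tag{12}$$

Thus $S=\Theta(1)$ and $W(1/p)\le1+p^2/d$, so $\Phi_p=\Theta(1+\sqrt{d/p^3})$. Theorems 2 and 3, with the evaluations of DP-SGD and DP-$\lambda$CGD above, give every loss bound in the table except the upper bound for monotone strategies.

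For that bound, choose $\lambda\in(0,1)$ with $\lambda^{p-1}=d^{-1/2}$, and set

$$q(z)=1-(1-\lambda)\sum_{j=1}^{p-1}\lambda^{j-1}z^j .$$

This polynomial agrees with $(1-z)/(1-\lambda z)$ up to order $p-1$. Hence $c_0=1$ and $c_1=\dots=c_{p-1}=1-\lambda$. For $j\ge p-1$ we have $c_j=\sum_{i=1}^{p-1}|q_i|c_{j-i}$, and the differences $c_j-c_{j+1}$ obey the same recursion. By induction, $C_q$ is monotone.

Since $\sum_{i\ge1}|q_i|<1$, we have $\|c\|_1=1/q(1)=\sqrt d$, and so $\|c\|_2^2\le1+(1-\lambda)\sqrt d$. Also $1-\lambda\le\min\{1,(\log d)/p\}$. Theorem 1 and $b\ge d$ give

$$\mathrm{sens}_{k,b}(C_q)^2\le k\big(2+\sqrt d\min\{1,(\log d)/p\}\big).$$

Finally, $q=d^{-1/2}+(1-z)v(z)$, where $v$ has at most $p$ coefficients, all in $[0,1]$. Thus $|q|^2\le2/d+2\omega^2|v|^2$. We also have $\langle|q|^2\rangle\le2$. By (7) and (12),

$$\mathcal N(C_q)=O\big(1+d^{-1}(d+p)\big)=O(1).$$

This proves the monotone upper bound. The last column of the table follows by solving for $p$. ∎

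*Proof of Corollary 3.* Constants here may depend on $a$. We have $T=\Theta(1)$ and $D=\Theta(d)$. For $\omega\le1$, splitting the sum at $j=\omega^{-1/a}$ gives

$$W(\omega)\le\sum_{j\ge1}\min\{j^a,\ j^{-a}\omega^{-2}\}=O(\omega^{-1-1/a}).$$

Since $(1+1/a)/2<1$, this and (3) give $S=\Theta(1)$. Each index $j\le p^{1/a}$ has $h_j\ge\max\{1/p,1/n\}$, and so contributes at least $j^a/5$ to $W(1/p)$. Hence $W(1/p)=\Theta(p^{1+1/a})$, and the claim follows from Theorem 2. ∎
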